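# Optimal Approximation Ratios for Feature Acquisition in Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch feature acquisition asks for at most $q$ features that minimize a training loss. Asgaonkar, Jain and De proved a greedy guarantee for losses that are $(\underline m,\overline m)$-partially monotone and $(\underline\gamma,\overline\gamma)$-weakly submodular. We determine what polynomially many loss evaluations can achieve under the same hypotheses. Write $m=\underline m$, $\gamma=\max\{0,-\overline\gamma\}$ and $\Gamma=-\underline\gamma>1$. If $\Gamma\ge2\gamma$, the optimal approximation ratio is exactly
$$1+(1-\gamma/\Gamma)^{\Gamma}\,(1/m-1).$$
If $\Gamma<2\gamma$, it drops to $\Theta(m^{-\theta})$, where $\theta=\frac{\Gamma(1-\gamma)}{\Gamma(1-\gamma)+\gamma^2}<\frac23$. Earlier guarantees are of order $1/m$ in both regimes. The upper bounds come from two new algorithms, and the lower bounds hold for all randomized algorithms.

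## 1 Introduction

A classifier often sees only a few features of an instance and must pay for the others. When answers arrive slowly, as with laboratory tests, the additional features have to be ordered together. Asgaonkar, Jain and De (2024) reduce the choice of this batch to minimizing a set function $G(U)$, the loss of a model trained with the features $U$, subject to $|U|\le q$.

Their main theorem assumes that $G$ is partially monotone and weakly submodular (Definition 1 below). It states that the greedy output $U$ and an optimal set $O$ satisfy
$$G(U)\le m_FG(O)-(1-\gamma_F/q)^q\big(m_FG(O)-G(\emptyset)\big),\tag{1}$$
where $m_F=\max\{\overline m,2\overline m/\underline m\}$ and $\gamma_F=\max\{\overline\gamma,-\underline\gamma\}$. We ask for the best guarantee that these hypotheses allow.

### 1.1 Prior work and its limitations

Partial monotonicity gives $m_FG(O)\ge 2G(\emptyset)$. So for $\gamma_F\le q$, the right side of (1) is at least the loss of acquiring nothing.

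Better bounds follow from results on maximizing the gain $G(\emptyset)-G(U)$. When $\gamma>0$, this gain has submodularity ratio at least $\gamma$ (Das and Kempe 2011) and supermodularity ratio at least $1/\Gamma$ (Bogunovic, Zhao and Cevher 2018). Greedy obtains a $1-e^{-\gamma}$ fraction of the optimal gain (Das and Kempe 2011). The $q$ best singletons obtain a $\gamma/\Gamma$ fraction (see Sakaue 2020; Jagalur-Mohan and Marzouk 2021). Together they give the loss ratio
$$1+\min\{e^{-\gamma},\,1-\gamma/\Gamma\}\,(1/m-1).\tag{2}$$
To our knowledge, (2) is the best ratio known under these hypotheses. Sharper bounds, including those of Neagu, Pemmaraju and Adhikari (2026) and Pedramfar and Aggarwal (2026), also assume bounded curvature. Appendix B gives more detail.

### 1.2 Our contributions

**The exact ratio when $\Gamma\ge2\gamma$.** A deterministic algorithm replaces the minimum in (2) by $(1-\gamma/\Gamma)^\Gamma$. This is strictly smaller than both terms whenever $\gamma>0$ and $\Gamma>1$. At $(\gamma,\Gamma)=(1,2)$, for example, the coefficient falls from $1/e$ to $1/4$.

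**The exact exponent when $\Gamma<2\gamma$.** A second algorithm achieves
$$G(U)=O\big(G(O)^{1-\theta}\,G(\emptyset)^{\theta}\big).$$
Its ratio $O(m^{-\theta})$ improves (1) and (2) by a power of $1/m$. For $\gamma=1$ and $\Gamma<2$, the ratio is a constant independent of $m$.

**Matching lower bounds.** Polynomially many evaluations cannot improve the first ratio at all, or the second by more than a constant factor. We also show that these guarantees cannot be obtained by a better analysis of greedy.

## 2 Problem formulation

**Notations and problem setup.** Let $N=[n]$, $1\le q\le n$ and $G:2^N\to\mathbb R_{>0}$. We write $G(S\mid T)=G(S\cup T)-G(T)$, $S+u=S\cup\{u\}$, $S-u=S\setminus\{u\}$ and $x^+=\max\{x,0\}$.

**Definition 1** (Asgaonkar, Jain and De 2024). The function $G$ is *$(\underline m,\overline m)$-partially monotone* if $\underline m\le G(T)/G(S)\le\overline m$ whenever $S\subseteq T$. It is *$(\underline\gamma,\overline\gamma)$-weakly submodular* if, for all disjoint $S,T$,
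$$\underline\gamma\,|G(S\mid T)|\le\sum_{u\in S}G(u\mid T)\le\overline\gamma\,|G(S\mid T)|.$$

We take $0<m=\underline m<1\le\overline m$. If $\underline\gamma>-1$ or $\overline\gamma<-1$, the case $|S|=1$ rules out negative marginals, and $\emptyset$ is optimal. We therefore assume
$$\Gamma:=-\underline\gamma\ge1,\qquad \gamma:=\max\{0,-\overline\gamma\}\in[0,1],$$
and put
$$\kappa=\Big(1-\frac\gamma\Gamma\Big)^{\Gamma},\qquad \theta=\frac{\Gamma(1-\gamma)}{\Gamma(1-\gamma)+\gamma^2}.$$

If $\gamma>0$, the case $|S|=1$ shows that $G$ is non-increasing. Non-monotone losses thus belong to the case $\gamma=0$, which Theorem 6 also covers.

For $\gamma>0$ and non-constant $G$, define the residual and the marginal gains
$$r(S)=\frac{G(S)-G(N)}{G(\emptyset)-G(N)}\in[0,1],\qquad g_u(S)=r(S)-r(S+u).$$
Weak submodularity then says that, for disjoint $S,T$,
$$\gamma\big(r(T)-r(T\cup S)\big)\le\sum_{u\in S}g_u(T)\le\Gamma\big(r(T)-r(T\cup S)\big).\tag{3}$$
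In this case we choose the optimal set $O$ with $|O|=q$, and write $\delta^*=r(O)$.

**Problem statement.** The four parameters are fixed and known, and $G$ is accessed through value queries. An algorithm has ratio $\alpha$ if it returns $U$ with $|U|\le q$ and $\mathbb E\,G(U)\le\alpha G(O)$ on every instance. Let $\alpha^*$ be the infimum of the ratios achievable with $\mathrm{poly}(n)$ queries. Our goal is to determine $\alpha^*$.

**Bottlenecks.** Greedy has two weaknesses. It can spend its whole budget on features that look as good as those of $O$ without selecting any member of $O$. Also, when $m$ is small, missing even a small fraction of $O$ can cost far more than $G(O)$.

## 3 Proposed approach

Both algorithms assume $\gamma>0$ and use a guess $\delta$ for $\delta^*$.

### 3.1 Selecting features by thresholded sampling

Suppose $\Gamma\ge2\gamma$. By (3), the features of $O$ hold a substantial share of the total marginal gain while the residual is well above $\delta^*$. A suitably random choice therefore both lowers the residual and sometimes selects a member of $O$. We balance these two kinds of progress.

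Set the target $\tau=\delta+\kappa$. For $\rho\in[\tau,1]$, let
$$W(\rho)=\frac{\rho^{-1/\Gamma}}{\gamma}\int_\tau^\rho\frac{x^{1/\Gamma}}{x-\delta}\,dx,\qquad \Lambda(\rho)=\frac{\Gamma\rho}{\gamma(\rho-\delta)}.$$
The product $|O\setminus S|\,W(r(S))$ will measure the number of steps still needed from $S$.

Consider a set $S$ with $r(S+u)>\tau$ for all $u$, and let $\rho=r(S)$. For each $u$ with $g_u(S)>0$, define
$$a_u=\frac{g_u(S)}{\gamma(\rho-\delta)},\qquad W_u=\frac{W(\rho)-a_u}{1-a_u/\Lambda(\rho)},\qquad \nu_S(u)=\frac{(a_u-\lambda)^+}{W_u}.\tag{4}$$
The threshold $\lambda\in\mathbb R$ is chosen so that $\sum_u\nu_S(u)=1$. Other features get probability zero. Lemma 9 shows that this distribution is well defined.

We remove the randomness by maintaining a distribution of small support, following Buchbinder and Feldman (2018).

**Algorithm 1.** For a guess $\delta\in[0,1]$:

1. If $\tau\ge1$, return $\emptyset$. Otherwise let $\mathcal D$ be the point mass on $\emptyset$.
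2. Repeat $q$ times:
   - If $r(S+u)\le\tau$ for some $S$ in the support of $\mathcal D$ and some $u$, return $S+u$.
   - Replace $\mathcal D$ by the law of $S+u$, where $S\sim\mathcal D$ and $u\sim\nu_S$.
   - By Carathéodory's theorem, reduce the support to at most $n+1$ sets while preserving $\mathbb E_{S\sim\mathcal D}\big[W(r(S))\mathbf 1[u\notin S]\big]$ for every $u\in N$.
3. Report failure.

Bisect $[0,1]$ until the interval has length at most $\eta$, moving the upper end down after a success and the lower end up after a failure. Output the set found at the upper end.

### 3.2 Discarding features by sparse probing

Suppose $\Gamma<2\gamma$. We now look for the $n-q$ features to leave out. Let $h(A)=r(N\setminus A)$ be the cost of leaving out $A$, and let $B=N\setminus O$. Let $H(x)=\mathbb E\,h(R_x)$, where $R_x$ contains each $u$ independently with probability $x_u$.

In this regime, the union of two cheap sets is still cheap (Lemma 10). We use this to test a fractional candidate $\pi$. Either $H(\pi)$ is small, or the gradient of $H$ at a scaled-down copy of $\pi$ separates $\pi$ from $\mathbf 1_B$.

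Define
$$C=\frac{\gamma}{2\gamma-\Gamma},\qquad K=\begin{cases}2\Gamma C/(1-2^{\gamma-1}),&\gamma<1,\\ 2C,&\gamma=1,\end{cases}$$
and $\Pi=\{\pi\in[0,1]^n:\sum_u\pi_u=n-q\}$.

**Algorithm 2.** For each $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\ge m$:

1. Set $\epsilon=\delta^{(1-\theta)/\gamma}$ and $t=\big(\gamma\epsilon^{1-\gamma}/(4K)\big)^{1/\gamma}$. Choose any $\pi\in\Pi$.
2. Repeat at most $\lfloor 4n^2/\delta^2\rfloor+1$ times:
   - Let $I=\{u:\pi_u\ge\epsilon\}$, $x_u=t\pi_u\mathbf 1[u\in I]$ and $v_u=t\,\partial_uH(x)\mathbf 1[u\in I]$.
   - By sampling, compute $\hat v\in[0,1]^n$ with $\|\hat v-v\|_1\le\delta/4$.
   - If $\hat v\cdot\pi\le2\delta$, leave the loop. Otherwise replace $\pi$ by the Euclidean projection of $\pi-\frac{\delta}{2n}\hat v$ onto $\Pi$.
3. Draw $O(\log(2/\eta))$ independent copies of $N\setminus R_\pi$, and record those of size at most $q$.

Output the best set among $\emptyset$ and the recorded sets.

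### 3.3 Characterization of the optimal ratio

**Hardness.** We begin with limits on arbitrary algorithms and on greedy. All proofs are in Appendix C.

**Theorem 2.** Let $\gamma>0$ and $\Gamma>1$.

1. If $\Gamma\ge2\gamma$, then $\alpha^*\ge1+\kappa(1/m-1)$.
2. If $\Gamma<2\gamma$, then $\alpha^*\ge\frac14m^{-\theta}$.

Both bounds hold even for algorithms with $e^{o(n)}$ queries.

**Proposition 3.** Let $\gamma>0$ and $\Gamma>1$, and allow greedy to break ties adversarially. Its worst-case ratio is at least $1+\sigma e^{-\sigma}(1/m-1)$, where $\sigma=1-1/\Gamma$. If $\Gamma\ge2$, it is exactly $1+e^{-\gamma}(1/m-1)$.

**Approximation guarantees.** The next two theorems hold for all $n$, $q$ and $\eta\in(0,1)$.

**Theorem 4.** Let $\gamma>0$ and $\Gamma\ge2\gamma$. Algorithm 1 makes $O(qn^2\log(2/\eta))$ queries and returns $U$ with $|U|\le q$ and
$$G(U)\le G(O)+(\kappa+\eta)\big(G(\emptyset)-G(N)\big).$$

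**Theorem 5.** Let $\Gamma<2\gamma$. Algorithm 2 makes $\mathrm{poly}(n,1/m,\log(2/\eta))$ queries and returns $U$ with $|U|\le q$. With probability at least $1-\eta$,
$$G(U)\le K_0\,G(O)^{1-\theta}G(\emptyset)^\theta,$$
where $K_0$ depends only on $\gamma$ and $\Gamma$.

These results combine into our main theorem.

**Theorem 6 (Optimal ratio).** Let $0\le\gamma\le1<\Gamma$ and $0<m<1\le\overline m$.

1. If $\Gamma\ge2\gamma$, then
$$\alpha^*=1+\Big(1-\frac\gamma\Gamma\Big)^\Gamma\Big(\frac1m-1\Big).$$
2. If $\Gamma<2\gamma$, then
$$\tfrac14\,m^{-\theta}\le\alpha^*\le(K_0+1)\,m^{-\theta}.$$

The first case includes every $\Gamma\ge2$. In the second case $\gamma>1/2$, so
$$\frac{\theta}{1-\theta}=\frac{\Gamma(1-\gamma)}{\gamma^2}<2$$
and $\theta<2/3$. The exponent of $1/m$ therefore jumps at $\Gamma=2\gamma$.

## 4 Conclusion

The approximability of partially monotone, weakly submodular losses changes at $\Gamma=2\gamma$. At and above this threshold, we found the exact ratio, which grows linearly in $1/m$. Below it, we found the exact exponent of $1/m$, which is less than $2/3$. Determining the leading constant below the threshold remains open.

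## References

- Asgaonkar, V.; Jain, A.; De, A. 2024. Generator assisted mixture of experts for feature acquisition in batch. AAAI. arXiv:2312.12574.
- Bian, A.; Buhmann, J.; Krause, A.; Tschiatschek, S. 2017. Guarantees for greedy maximization of non-submodular functions with applications. ICML.
- Bogunovic, I.; Zhao, J.; Cevher, V. 2018. Robust maximization of non-submodular objectives. AISTATS.
- Boutsidis, C.; Liberty, E.; Sviridenko, M. 2015. Greedy minimization of weakly supermodular set functions. arXiv:1502.06528.
- Buchbinder, N.; Feldman, M. 2018. Deterministic algorithms for submodular maximization problems. ACM Trans. Algorithms.
- Calinescu, G.; Chekuri, C.; Pál, M.; Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput.
- Das, A.; Kempe, D. 2011. Submodular meets spectral. ICML.
- Feldman, M.; Naor, J.; Schwartz, R. 2011. A unified continuous greedy algorithm for submodular maximization. FOCS.
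- Filmus, Y.; Schwartz, R.; Smal, A. 2025. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553.
- Harshaw, C.; Feldman, M.; Ward, J.; Karbasi, A. 2019. Submodular maximization beyond non-negativity. ICML.
- Jagalur-Mohan, J.; Marzouk, Y. 2021. Batch greedy maximization of non-submodular functions. JMLR 22.
- Jogdeo, K.; Samuels, S. 1968. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Ann. Math. Statist. 39.
- Karaca, O.; Tihanyi, D.; Kamgarpour, M. 2021. Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid. arXiv:2103.01135.
- Neagu, R.-M.; Pemmaraju, S.; Adhikari, B. 2026. Unified weakly modular function guarantees. arXiv:2612.22912.
- Pedramfar, M.; Aggarwal, V. 2026. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
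- Sakaue, S. 2020. On maximization of weakly modular functions. AISTATS.
- Sviridenko, M.; Vondrák, J.; Ward, J. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res.
- Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. SIAM J. Comput.

# Appendix

## A Limitations

**(1)** For $\Gamma<2\gamma$, our bounds match only up to a factor depending on $\gamma$ and $\Gamma$, and $K_0$ can be large. On the boundary $\Gamma=1$, Theorems 4 and 5 hold, but we do not claim that they are optimal.

**(2)** We count value queries and assume exact real arithmetic, including evaluation of the integral $W$. Both algorithms use more queries than greedy, and we report no experiments.

**(3)** The lower bounds concern the whole class in Definition 1. A particular training loss may have further structure that helps.

## B Additional discussions on related work

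**Curvature.** Bian et al. (2017), Sviridenko, Vondrák and Ward (2017), Karaca, Tihanyi and Kamgarpour (2021), and the two 2026 papers cited above bound how much the marginal of each individual feature can change. Definition 1 controls only sums of marginals. Boutsidis, Liberty and Sviridenko (2015) obtain multiplicative loss guarantees without curvature, but exceed the budget.

**Hardness.** Harshaw et al. (2019) show that the gain ratio $1-e^{-\gamma}$ is optimal when $\Gamma$ is unrestricted. Sakaue (2020) proves a $1-1/e$ barrier with supermodularity ratio about $1/2$ on sets of bounded size. Definition 1 applies to sets of every size, and our algorithms use this. The example for $\Gamma\ge2$ in Proposition 3 extends a phenomenon shown for $\gamma=1$ by Neagu, Pemmaraju and Adhikari (2026, Proposition 1).

**Large budgets.** For monotone submodular maximization with $q=cn$, Filmus, Schwartz and Smal (2025), building on Feldman, Naor and Schwartz (2011), obtain the ratio $1-(1-c)^{1/c}$. This equals $1-\kappa$ at $\gamma=1$ and $\Gamma=1/c$. Our algorithms assume nothing about $q/n$.

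**Techniques.** Lemma 7 adapts the symmetry-gap method and logarithmic cutoff of Vondrák (2013). For $\gamma=1$ and integer $\Gamma$, our first hard function is essentially his example. Pedramfar and Aggarwal (2026) use similar small corrections to preserve weak diminishing returns. The function $H$ is the multilinear extension of Calinescu et al. (2011), and the iteration bound for Algorithm 2 is the standard perceptron argument.

## C Proofs of all technical results

### C.1 Proof of Theorem 2

Fix $c\in(0,1)$. Call a continuous non-decreasing function $P$ on $[0,1]^2$ a *profile* if $P(0,0)=0$, $P(1,1)=1$, and the following hold on $(0,1]^2$:

- **(P1)** $P$ is $C^1$, and for all $w'\le w$,
$$\gamma\big(P(w)-P(w')\big)\le\nabla P(w)\cdot(w-w')\le\Gamma\big(P(w)-P(w')\big).$$
- **(P2)** On the diagonal, $\nabla P$ is a multiple of $(c,1-c)$.
- **(P3)** If $\gamma=1$, then $P$ is $C^2$ and all its second partial derivatives are nonnegative.

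**Lemma 7.** Let $\gamma>0$ and $\Gamma>1$. For every profile $P$, any algorithm with $e^{o(n)}$ queries has ratio at least
$$\frac{m+(1-m)P(1-c,1-c)}{m+(1-m)P(0,1)}.$$

*Proof.* Write $z=cw_1+(1-c)w_2$ and $s=w_1-w_2$. Fix a small $\zeta>0$, and work on $\mathcal K=[\zeta,1]^2$.

*Creating slack.* Let $P_1=P+\zeta z$. For $d=w-w'\ge0$, the function $P_1$ satisfies the two inequalities of (P1) with slacks at least $(1-\gamma)\zeta'\|d\|_1$ and $(\Gamma-1)\zeta'\|d\|_1$, where $\zeta'=\zeta\min\{c,1-c\}$.

*Flattening near the diagonal.* Let $\bar P(w)=P_1(z,z)$ and $E=P_1-\bar P$. By (P2), both $E$ and $\nabla E$ vanish on the diagonal. Hence $\nabla E=o(1)$ and $E=o(|s|)$ as $s\to0$, uniformly on $\mathcal K$.

For small $\xi>0$, choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on some interval $[-\xi',\xi']$ with $\xi'>0$, equals $1$ outside $[-\xi,\xi]$, and satisfies $|s\chi'(s)|,|s^2\chi''(s)|\le\xi$. A fixed smooth step function of $M^{-1}\ln(|s|/\xi)$ works for large $M$. Put $Q=\bar P+\chi(s)E$. Then
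$$\nabla Q-\nabla P_1=-(1-\chi)\nabla E+\chi'(s)E\cdot(1,-1),$$
so $Q\to P_1$ in $C^1(\mathcal K)$ as $\xi\to0$. Moreover, $Q$ depends only on $z$ where $|s|\le\xi'$.

If $\gamma=1$, then $\nabla E=O(|s|)$ and $E=O(s^2)$, so
$$\nabla^2Q=(1-\chi)\nabla^2\bar P+\chi\nabla^2P_1+O(\xi).$$
Both Hessians on the right have nonnegative entries by (P3). In this case we add $O(\xi)z^2$ to $Q$ to make all its second partial derivatives nonnegative. This preserves the two properties of $Q$ just stated.

*The instances.* Let $q=\lfloor cn\rfloor$, and let $A$ be a uniformly random $q$-subset of $N$. Define
$$w(S)=\Big(1-(1-2\zeta)\frac{|S\cap A|}{cn},\ \ 1-(1-2\zeta)\frac{|S\setminus A|}{(1-c)n}\Big).$$
For large $n$ this point lies in $\mathcal K$, and its $z$-coordinate is $1-(1-2\zeta)|S|/n$. Put $\tilde G(S)=Q(w(S))$.

For disjoint $S,T$, let $w=w(T)$ and $d=w-w(T\cup S)$. By $C^1$ convergence and the uniform continuity of $\nabla P_1$,
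$$-\tilde G(S\mid T)=P_1(w)-P_1(w-d)+o(1)\|d\|_1,$$
$$-\sum_{u\in S}\tilde G(u\mid T)=\nabla P_1(w)\cdot d+o(1)\|d\|_1.$$
The errors tend to zero uniformly in $S,T$ as $\xi\to0$ and $n\to\infty$.

For small $\xi$ and large $n$, the function $\tilde G$ is therefore strictly decreasing. The slack gives the right inequality of (3), and also the left one if $\gamma<1$. If $\gamma=1$, the nonnegative second derivatives make $\tilde G$ supermodular, which gives the left one.

Let $G$ be the increasing affine rescaling of $\tilde G$ with $G(\emptyset)=1$ and $G(N)=m$. The rescaling does not depend on $A$, and $G$ satisfies Definition 1.

*Hiding $A$.* For a fixed $S$,
$$w_1(S)-w_2(S)=\frac{(1-2\zeta)\,(c|S|-|S\cap A|)}{c(1-c)n}.$$
By Hoeffding's inequality for sampling without replacement, this exceeds $\xi'$ in absolute value with probability $e^{-\Omega(n)}$. Otherwise $G(S)=\bar G(|S|)$, where $\bar G$ is the rescaling of $Q(z,z)$ and does not depend on $A$.

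Fix the algorithm's random bits and run it with the answers $\bar G(|S|)$. By a union bound, with probability $1-o(1)$ the functions $G$ and $\bar G$ agree on all its queries and on its output $U$. On that event the run on $G$ is identical.

Since $|U|\le q$, the output has $z\ge1-c$. Let $n\to\infty$, then $\xi\to0$, then $\zeta\to0$. In the limit, the expected loss is at least $m+(1-m)P(1-c,1-c)$, while $G(A)$ tends to $m+(1-m)P(0,1)$. ∎

For the two profiles below, write $t_i=w_i'/w_i\in(0,1]$.

**Part 1.** Let $p=\Gamma-\gamma\ge\gamma$, $c=\gamma/\Gamma$ and $P(w)=w_1^\gamma w_2^p$. Conditions (P2) and (P3) follow by differentiation. After division by $P(w)$, condition (P1) reads
$$\gamma(1-t_1^\gamma t_2^p)\le\gamma(1-t_1)+p(1-t_2)\le\Gamma(1-t_1^\gamma t_2^p).$$
The left inequality follows from
$$1-t_1^\gamma t_2^p\le(1-t_1)+\max\{1,p\}(1-t_2)$$
and $\gamma\max\{1,p\}\le p$. The right one follows from weighted AM–GM:
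$$ct_1+(1-c)t_2\ge(t_1^\gamma t_2^p)^{1/\Gamma}\ge t_1^\gamma t_2^p.$$
Since $P(0,1)=0$ and $P(1-c,1-c)=\kappa$, Lemma 7 gives the claim.

**Part 2.** If $\gamma=1$, then $\theta=0$ and the claim is trivial. Otherwise let $L=\Gamma/\gamma\in(1,2)$, $\epsilon=m^{(1-\theta)/\gamma}$ and $c=1-\epsilon$. Define
$$Z=cw_1^\gamma+\epsilon w_2^\gamma,\qquad \psi(Z)=\int_0^ZL\min\{y,\epsilon^\gamma\}^{L-1}dy,\qquad P=\frac{\psi(Z)}{\psi(1)}.$$
Condition (P2) follows by differentiation.

For (P1), take the weights $\omega=(cw_1^\gamma,\epsilon w_2^\gamma)/Z$, and put $\bar t=\sum_i\omega_it_i$ and $\rho=\sum_i\omega_it_i^\gamma$. Concavity gives $\bar t\le\rho\le\bar t^{\,\gamma}$, and hence $\rho^L\le\bar t\le\rho$. We have
$$\psi(1)\,\nabla P(w)\cdot(w-w')=\gamma Z\psi'(Z)(1-\bar t),$$
$$\psi(1)\big(P(w)-P(w')\big)=Z\int_\rho^1\psi'(yZ)\,dy.$$
For $y\le1$, we have $y^{L-1}\psi'(Z)\le\psi'(yZ)\le\psi'(Z)$. The last integral therefore lies between $\psi'(Z)(1-\bar t)/L$ and $\psi'(Z)(1-\bar t)$. This proves (P1).

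Convexity of $\psi$ and the bound on $\psi'$ give $\epsilon^{\gamma(L-1)}\le\psi(1)\le L\epsilon^{\gamma(L-1)}$. Thus
$$P(\epsilon,\epsilon)=\frac{\epsilon^{\gamma L}}{\psi(1)}\ge\frac{m^{1-\theta}}{2},\qquad P(0,1)=\frac{\epsilon^L}{\psi(1)}\le\epsilon^{\gamma+L(1-\gamma)}=m.$$
In Lemma 7, the numerator is at least $m^{1-\theta}/2$ and the denominator is at most $2m$. ∎

### C.2 Proof of Proposition 3

Let $N$ consist of a set $A$ of $q$ features and at most $q$ further features, called decoys. Put $G=m+(1-m)R$, where
$$R(S)=(1-\gamma/q)^{|S\setminus A|}\prod_{l=|A\setminus S|+1}^{q}(1-\gamma/l).$$
Suppose $T$ misses $i$ features of $A$, and we add $j$ of them together with $k$ decoys. Let $x=\gamma j/i$ (zero if $i=0$) and $y=\gamma k/q$. The individual decreases of $R$ sum to $R(T)(x+y)$. The joint decrease is $R(T)(1-XY)$, where
$$X=\prod_{l=i-j+1}^i(1-\gamma/l),\qquad Y=(1-\gamma/q)^k.$$
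As a function of $\gamma\in[0,1]$, the product $X$ is convex and decreases from $1$ to $1-j/i$. Hence $1-x/\gamma\le X\le1-x$. Also $1-y\le Y\le1-y+y^2/2$. Therefore
$$x+(1-x)(y-y^2/2)\le1-XY\le(x+y)/\gamma.\tag{5}$$

With $q$ decoys, the left side of (5) is at least $(x+y)/2$, so (3) holds for $\Gamma\ge2$. Greedy may select only decoys. As $q\to\infty$, it ends with $R\to e^{-\gamma}$, while $R(A)\to0$. The matching upper bound is that of Das and Kempe.

For general $\Gamma$, use the construction with $\gamma=1$ and $\lfloor\sigma q\rfloor$ decoys. The left side of (5) is at least $(1-y)(x+y)\ge(x+y)/\Gamma$, so the instance satisfies (3) for every $\gamma\le1$. Greedy may select all decoys first. It then ends with $R\to\sigma e^{-\sigma}$, while $R(A)=0$. ∎

### C.3 Proof of Theorem 4

Write $\beta=1/\Gamma$, and fix a guess $0\le\delta<1-\kappa$. Differentiation gives
$$W'(\rho)=\frac1{\gamma(\rho-\delta)}-\frac{\beta W(\rho)}\rho=\frac{\beta\,(\Lambda(\rho)-W(\rho))}{\rho}.\tag{6}$$

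**Lemma 8.**

(a) $W\le1\le\Lambda$ on $[\tau,1]$.

(b) If $\tau\le\rho-g\le\rho\le1$, then
$$W(\rho)-\Big(1-\frac{\beta g}{\rho}\Big)W(\rho-g)\ge\frac{g}{\gamma(\rho-\delta)}.$$

*Proof.* (a) We first show that $W(1)\le1$. We have $\gamma W(1)=J(\delta)$, where
$$J(\delta)=\int_\kappa^{1-\delta}\frac{(y+\delta)^\beta}{y}\,dy.$$
Here $J(0)=\Gamma(1-\kappa^\beta)=\gamma$. Using $\beta\le1$ and then substituting $y=(1-s)^\Gamma$,
$$J'(\delta)\le-1+\beta\int_\kappa^1y^{\beta-2}dy=-1+\int_0^{\gamma/\Gamma}(1-s)^{-\Gamma}ds.$$
If $\Gamma\le2$, the last integral is at most $\int_0^{1/2}(1-s)^{-2}ds=1$, because $\gamma/\Gamma\le1/2$. If $\Gamma\ge2$, Bernoulli's inequality bounds it by
$$\int_0^{1/\Gamma}(1-\Gamma s/2)^{-2}ds=2/\Gamma\le1.$$
So $J'\le0$, and $W(1)\le1$.

The function $\Lambda$ is non-increasing and at least $1$. By (6), the derivative of $\rho^\beta(W-\Lambda)$ is $-\rho^\beta\Lambda'\ge0$. Since $W(1)\le\Lambda(1)$, it follows that $W\le\Lambda$ throughout. By (6) again, $W$ is non-decreasing, so $W\le1$.

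(b) Equality holds at $g=0$. Put $\rho'=\rho-g$, $y=\rho-\delta$ and $y'=\rho'-\delta$. By (6), the derivative in $g$ of the left side minus the right side is
$$\frac{g(1-\beta y/\rho)}{\gamma yy'}-\frac{\beta W(\rho')\,g(1-\beta)}{\rho\rho'}\ \ge\ \frac{g(1-\beta)}{\rho\rho'}\Big(\frac1\gamma-\beta W(\rho')\Big)\ \ge\ 0.$$
We used $y\le\rho$, $y'\le\rho'$ and part (a). ∎

Define the potential $\Phi(S)=|O\setminus S|\,W(r(S))$.

**Lemma 9.** Suppose $r(S+u)>\tau$ for all $u$. Then $\nu_S$ is well defined. If also $\delta\ge\delta^*$, then
$$\mathbb E_{u\sim\nu_S}\Phi(S+u)\le\Phi(S)-1.$$

*Proof.* Abbreviate $\rho=r(S)$, $W=W(\rho)$, $\Lambda=\Lambda(\rho)$ and $\nu=\nu_S$. Set $a_u=0$ and $W_u=W$ when $g_u(S)=0$. Applying (3) to the addition of $N\setminus S$ to $S$ gives $0<\sum_ua_u\le\Lambda$.

We have $a_u/\Lambda=\beta g_u(S)/\rho<1$. Lemma 8(b) therefore gives
$$W_u\ge W(r(S+u))>0.\tag{7}$$
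The total mass in (4) is continuous in $\lambda$ and takes every nonnegative value, so a normalizing $\lambda$ exists.

Put
$$d_u=W-W_u=\frac{a_u(\Lambda-W)}{\Lambda-a_u}\ge0,\qquad \bar d=\mathbb E_\nu d_u.$$
We claim that $\bar d\ge\lambda$. The identity $a_u-d_u=a_uW_u/\Lambda$ gives
$$\mathbb E_\nu\frac{d_u-\lambda}{a_u-\lambda}=1-\mathbb E_\nu\frac{a_u-d_u}{a_u-\lambda}=1-\sum_{u:\nu(u)>0}\frac{a_u}{\Lambda}\ge0.$$
On the support of $\nu$, the quantity $d_u-\lambda$ is non-decreasing in $a_u$, while $1/(a_u-\lambda)$ is positive and decreasing. Chebyshev's association inequality yields
$$(\bar d-\lambda)\,\mathbb E_\nu\frac1{a_u-\lambda}\ge\mathbb E_\nu\frac{d_u-\lambda}{a_u-\lambda}\ge0.$$
This proves the claim.

It follows that $\bar d+\nu(u)W_u\ge a_u$ for every $u\notin S$. With $s=|O\setminus S|$, inequality (7) gives
$$
\begin{aligned}
\mathbb E_\nu\Phi(S+u)&\le\sum_u\nu(u)\big(s-\mathbf 1[u\in O]\big)W_u\\
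&=sW-\sum_{u\in O\setminus S}\big(\bar d+\nu(u)W_u\big)\ \le\ \Phi(S)-\sum_{u\in O\setminus S}a_u.
\end{aligned}
$$
Finally, $r(S\cup O)\le\delta^*\le\delta$, so (3) gives $\sum_{u\in O\setminus S}a_u\ge1$. ∎

*Proof of Theorem 4.* We show that every guess $\delta\ge\delta^*$ succeeds. This is clear if $\tau\ge1$. Otherwise, suppose that the run fails.

Since
$$\Phi(S)=\sum_{u\in O}W(r(S))\mathbf 1[u\notin S],$$
the support reduction preserves $\mathbb E\Phi$. By Lemmas 8(a) and 9, after $q$ rounds
$$\mathbb E\Phi\le qW(1)-q\le0.$$
However, every set in the support has $r(S)>\tau>\delta^*$. Such a set has $W(r(S))>0$ and does not contain $O$, so $\Phi(S)>0$. This is a contradiction.

The lower end of the bisection thus never exceeds $\delta^*$, and the upper end is always a successful guess. Hence $r(U)\le\delta^*+\eta+\kappa$, which is the stated bound. Each round adds one feature and makes at most $n(n+1)$ queries. ∎

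### C.4 Proof of Theorem 5

The function $h$ is non-decreasing, with $h(\emptyset)=0$, $h(N)=1$ and $h(B)=\delta^*$. For $A'\subseteq A$, inequality (3) becomes
$$\gamma\big(h(A)-h(A')\big)\le\sum_{u\in A\setminus A'}\big(h(A)-h(A-u)\big)\le\Gamma\big(h(A)-h(A')\big).\tag{8}$$

**Lemma 10.** For all $A_1,A_2$, we have $h(A_1\cup A_2)\le C\big(h(A_1)+h(A_2)\big)$.

*Proof.* Let $A=A_1\cup A_2$. The sets $A\setminus A_1$ and $A\setminus A_2$ are disjoint, so (8) gives
$$\gamma\big(2h(A)-h(A_1)-h(A_2)\big)\le\sum_{u\in A}\big(h(A)-h(A-u)\big)\le\Gamma h(A).$$
Rearrange, using $\Gamma<2\gamma$. ∎

**Lemma 11.** Let $x\in[0,1]^n$ and $t,\epsilon,\mu\in(0,1]$.

(a) $x\cdot\nabla H(x)\ge\gamma H(x)$ and $H(x)\le t^{-\Gamma}H(tx)$.

(b) If all $x_u\le\epsilon$, then $H(x)\le\epsilon^\gamma$.

(c) If all $x_u\le1/2$, then
$$\sum_{u\in B:\,x_u\ge\mu}\partial_uH(x)\le K\mu^{\gamma-1}\big(H(x)+\delta^*\big).$$

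*Proof.* For $J\subseteq N$, let $x^{(s)}$ be $x$ with the coordinates in $J$ multiplied by $s$, for those $s\ge0$ that keep it in the cube. With $R=R_{x^{(s)}}$, put
$$D(s)=H(x^{(s)})-H(x^{(0)})=\mathbb E\big[h(R)-h(R\setminus J)\big].$$
By multilinearity and (8),
$$sD'(s)=\mathbb E\sum_{u\in R\cap J}\big(h(R)-h(R-u)\big)\in\big[\gamma D(s),\,\Gamma D(s)\big].\tag{9}$$
Hence $D(s)/s^\gamma$ is non-decreasing and $D(s)/s^\Gamma$ is non-increasing. Taking $J=N$ gives (a). It also gives (b), since $H(x/\epsilon)\le1$.

For (c), let $M=C(H(x)+\delta^*)$. Lemma 10 gives $\mathbb E\,h(R_x\cup B)\le M$.

Suppose first that $\gamma<1$. If $J\subseteq B$ and $x_u\le\sigma\le1$ on $J$, then (9) gives
$$\sum_{u\in J}x_u\partial_uH(x)\le\Gamma D(1)\le\Gamma\sigma^\gamma D(1/\sigma)\le\Gamma\sigma^\gamma M.$$
Apply this to $J=\{u\in B:2^j\mu\le x_u<2^{j+1}\mu\}$ with $\sigma=\min\{1,2^{j+1}\mu\}$, for each $j\ge0$. The sum in (c) is at most
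$$\sum_{j\ge0}\frac{\Gamma(2^{j+1}\mu)^\gamma M}{2^j\mu}=\frac{2^\gamma\Gamma}{1-2^{\gamma-1}}\,\mu^{\gamma-1}M,$$
as required.

If $\gamma=1$, the left inequality of (8) with $|A\setminus A'|=2$ says that $h$ is supermodular. Hence
$$\sum_{u\in B}(1-x_u)\partial_uH(x)=\mathbb E\sum_{u\in B\setminus R_x}\big(h(R_x+u)-h(R_x)\big)\le M.$$
Since $1-x_u\ge1/2$, claim (c) follows. ∎

*Proof of Theorem 5.* Scale $G$ so that $G(\emptyset)=1$. Then
$$G(O)=G(N)+(1-G(N))\delta^*\ge\max\{m,\delta^*\}.$$
So one of the guesses satisfies $\delta^*\le\delta\le2G(O)$. Fix this guess.

Each $\partial_uH(x)$ is the mean of $h(R_x+u)-h(R_x-u)\in[0,1]$. By Hoeffding's inequality, $O(n^2\delta^{-2}\log(2n/(\delta\eta)))$ samples per coordinate make all estimates for this guess accurate with probability at least $1-\eta/2$. The query bound follows from $\delta\ge m$. Assume from now on that the estimates are accurate.

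*The test in the loop is eventually passed.* Since $K\ge2$, we have $t\le1/2$. Lemma 11(a) gives
$$v\cdot\pi=x\cdot\nabla H(x)\ge\gamma H(x).$$
Lemma 11(c) with $\mu=t\epsilon$, together with the choice of $t$, gives
$$v\cdot\mathbf 1_B\le Kt^\gamma\epsilon^{\gamma-1}\big(H(x)+\delta\big)=\frac\gamma4\big(H(x)+\delta\big)\le\frac{v\cdot\pi+\delta}4.$$
If $\hat v\cdot\pi>2\delta$, then $v\cdot\pi\ge7\delta/4$, and so
$$\hat v\cdot(\pi-\mathbf 1_B)\ge\tfrac34\,v\cdot\pi-\tfrac\delta4-\tfrac\delta4\ge\tfrac\delta2.$$
Projection onto $\Pi$ does not increase the distance to $\mathbf 1_B\in\Pi$. Each update therefore decreases $\|\pi-\mathbf 1_B\|_2^2$ by at least
$$\frac{\delta}{n}\cdot\frac\delta2-\frac{\delta^2}{4n^2}\|\hat v\|_2^2\ge\frac{\delta^2}{4n}.$$
This squared distance starts at most $n$, so there are at most $4n^2/\delta^2$ updates.

*The final $\pi$ is cheap.* When the test is passed, $v\cdot\pi\le3\delta$, so $H(x)\le3\delta/\gamma$. Split $R_\pi$ into its parts inside and outside $I$. Lemmas 10 and 11(a,b) give
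$$H(\pi)\le C\big(t^{-\Gamma}H(x)+\epsilon^\gamma\big).$$
We have $\epsilon^\gamma=\delta^{1-\theta}$. Also $t^{-\Gamma}=(4K/\gamma)^{\Gamma/\gamma}\delta^{-\theta}$, because $(1-\theta)\Gamma(1-\gamma)/\gamma^2=\theta$. Hence
$$H(\pi)\le K_1\delta^{1-\theta},\qquad K_1=C\Big(1+\frac3\gamma\Big(\frac{4K}\gamma\Big)^{\Gamma/\gamma}\Big).$$

*Rounding.* If a sum of independent Bernoulli variables has an integer mean, then that mean is a median (Jogdeo and Samuels 1968). So $|R_\pi|\ge n-q$ with probability at least $1/2$. By Markov's inequality, $h(R_\pi)\le4K_1\delta^{1-\theta}$ with probability at least $3/4$.

Both events hold with probability at least $1/4$. Step 3 therefore finds such a set with probability at least $1-\eta/2$. In that case, using $G(O)\le1$,
$$G(U)\le G(N)+4K_1\big(2G(O)\big)^{1-\theta}\le(1+8K_1)\,G(O)^{1-\theta}.$$
Take $K_0=1+8K_1$. ∎

### C.5 Proof of Theorem 6

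Let $\gamma>0$. The lower bounds are Theorem 2.

If $\Gamma\ge2\gamma$, apply Theorem 4 with arbitrarily small $\eta$, and use
$$G(\emptyset)-G(N)\le(1/m-1)\,G(N)\le(1/m-1)\,G(O).$$

If $\Gamma<2\gamma$, apply Theorem 5 with $\eta=m$. Every output satisfies $G(U)\le G(\emptyset)\le G(O)/m$. The expected ratio is therefore at most $K_0m^{-\theta}+1\le(K_0+1)m^{-\theta}$.

Finally let $\gamma=0$, so that the claimed value is $1/m$. The empty set attains this ratio. For every small $\gamma'>0$, the class contains the hard instances of Theorem 2 with parameters $(\gamma',\Gamma)$. Letting $\gamma'\to0$ gives $\alpha^*\ge1/m$. ∎
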